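# Sharp dimension-free lower bounds for arbitrarily smooth quasi-nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $T$ be a quasi-nonexpansive mapping of a Euclidean space, with a fixed point in the unit ball and with the derivatives of $T-I$ of orders $1,\dots,k$ bounded by one. A method of order $q$ receives the value and the first $q$ derivatives of $T$ at each query point. For every $k\ge\max\{2,q+1\}$, we determine the worst-case number of queries, over all dimensions, that a deterministic method needs to find $x$ with $\|x-Tx\|\le\varepsilon$. It has order $\varepsilon^{-3/2}$ if $q=0$ and $\varepsilon^{-2/(q+1)}$ if $q\ge1$, so further smoothness never improves the exponent. For even $q$, and in particular for methods that use only values of $T$, the same lower bound holds for randomized methods with exact answers. We also obtain these lower bounds for variational inequalities under the Minty condition.

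*Keywords:* Quasi-nonexpansive mapping, viscosity method, oracle complexity, randomized method, variational inequality.
*2020 MSC:* 47H09, 47J25, 47J20, 65Y20.

## 1. Introduction

In what follows, $H$ is a real Hilbert space and $Fix(T)$ is the set of fixed points of $T:H\to H$. We call $T$ quasi-nonexpansive when $Fix(T)\neq\emptyset$ and $\|Tx-p\|\le\|x-p\|$ for every $x\in H$ and $p\in Fix(T)$. The number $\|x-Tx\|$ is the residual of $x$.

Moudafi [12] introduced the viscosity method for nonexpansive mappings. Maingé [10] extended it to quasi-nonexpansive mappings in the form

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)\big((1-\lambda)I+\lambda T\big)x_n .$$

Aoyama and Kohsaka [1] allowed both mappings to vary with $n$. Zhang and Wang [19] then proved, under demiclosedness and suitable parameter conditions, the strong convergence of

$$x_{n+1}=\alpha_nf_n(x_n)+\sum_{i=1}^n(\alpha_{i-1}-\alpha_i)\big((1-\lambda_n)I+\lambda_nS_i\big)x_n. \tag{1.1}$$

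They tested (1.1) on the analytic mappings $S_ix=x\cos(x/i)$ and found that its speed depends strongly on $\{\alpha_n\}$. Their experiment raises a basic question. *How fast can any method be on quasi-nonexpansive mappings that are as smooth as one likes?*

Iterating $(I+T)/2$ gives residual $\varepsilon$ within $O(\varepsilon^{-2})$ steps. For nonexpansive mappings the optimal deterministic order is $\varepsilon^{-1}$, by Lieder [8] and Park and Ryu [15]. Methods that use derivatives were recently analysed for nonexpansive and monotone problems in [4, 5, 20]. Under the Minty condition, which $I-T$ satisfies whenever $T$ is quasi-nonexpansive, Lin and Jordan [9] obtained $O(\varepsilon^{-2/(q+1)})$ iterations using $q$ derivatives, the last being Lipschitz.

In minimization, one can profit from derivatives that are never evaluated. Nesterov's superfast methods [14] use second derivatives but exploit a Lipschitz third derivative. For nonconvex gradient methods, Lipschitz second and third derivatives lower the exponent from $2$ to $7/4$ and then to $5/3$ [2]. Lower bounds built from cut-off functions cannot exclude such gains, because they deteriorate as more derivatives are required to be bounded.

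We settle the question for deterministic methods of every order $q$, in Euclidean spaces of unrestricted dimension. Once the derivatives up to order $\max\{2,q+1\}$ are bounded, the optimal exponent of $1/\varepsilon$ is

$$\kappa=\tfrac32\quad(q=0),\qquad \kappa=\tfrac2{q+1}\quad(q\ge1), \tag{1.2}$$

and bounding any finite number of further derivatives does not change it. For even $q$, randomization does not change it either. The randomized case with odd $q$ is left open.

Our contribution is the lower bounds. We replace cut-off chains by polynomial chains of fixed degree. A polynomial cannot be locally constant, so exact answers leak information about the whole chain. For even $q$ we control this leak with an arbitrarily small Gaussian perturbation. For odd $q$ we use nested families of decoys.

Chains and resisting oracles come from [3, 13]. The change of measure in Lemma 3.4 is inspired by the work of Simchowitz, El Alaoui and Recht [16] on spiked matrices, and our energy-conserving couplings are modelled on Tao's quadratic gates [17]. The upper bounds are short and are included to show sharpness. For $q\ge1$ the rate is that of [9]. For $q=0$ we adapt the restarting and averaging argument used for minimization in [11].

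## 2. Preliminaries

Unless stated otherwise, $H$ is finite-dimensional. We write $\pi_W$ for the metric projection onto $W$. Fix $q\ge0$, put $s=\max\{2,q+1\}$, and define $\kappa$ by (1.2).

Let $\mathcal Q_k(H)$ be the class of quasi-nonexpansive $C^k$ mappings $T:H\to H$ that have a fixed point in the closed unit ball and satisfy

$$\|D^j(T-I)(v)\|\le1\qquad(v\in H,\ 1\le j\le k).$$

A *method of order $q$* chooses points $v_1,v_2,\ldots\in H$. After choosing $v_t$, it receives the exact $q$-jet of the unknown mapping at $v_t$, that is, its derivatives of orders $0,\dots,q$. Each point is a Borel function of the earlier answers and, if the method is randomized, of an independent seed. The output after $N$ queries is $v_{N+1}$. Only queries are counted, and their location is unrestricted.

For a polynomial mapping $P:H\to H$, set $|P|=\sup_{\|v\|\le3}\|Pv\|$.

**Lemma 2.1.** *If $P$ has degree at most $s$, then all its derivatives on the ball of radius $3$ are bounded by $C_s|P|$, where $C_s$ depends only on $s$.*

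*Proof.* Each homogeneous part of $P$ at $v$ is a fixed linear combination of $P(jv/s)$, $0\le j\le s$. Polarization then bounds the associated multilinear mappings. □

Put $\hat H=\mathbb R\oplus H$ and $\hat v=(1,v)$. A tensor $Y\in H\otimes\hat H^{\otimes s}$ defines the polynomial $v\mapsto Y[\hat v,\dots,\hat v]$, which we also denote by $Y$. The tensor space carries its Euclidean norm $\|\cdot\|$.

**Lemma 2.2.** *A standard Gaussian tensor $G$ satisfies $|G|\le C_s'\sqrt{\dim H}$ with probability at least $19/20$, where $C_s'$ depends only on $s$.*

*Proof.* In each of the $s+1$ unit spheres take a $1/(2s+2)$-net with at most $(4s+5)^{\dim H+1}$ points. The supremum of the multilinear form $G$ over unit vectors is at most twice its maximum over the nets. Each value is standard normal, so the Gaussian tail bound and a union bound give the claim. □

The next lemma concerns the extragradient step of Korpelevich [7].

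**Lemma 2.3.** *Let $A$ be $M$-Lipschitz, with $Ap=0$ and $\langle Av,v-p\rangle>0$ for $v\ne p$. If $0<\gamma\le1/(2M)$, then $T=I-\gamma A\circ(I-\gamma A)$ is quasi-nonexpansive, $Fix(T)=\{p\}$, and $\|v-Tv\|\ge\frac\gamma2\|Av\|$.*

*Proof.* For $u=v-\gamma Av$ we have $\|Au-Av\|\le\frac12\|Av\|$. This gives the last two assertions. Moreover,

$$\|Tv-p\|^2=\|v-p\|^2-2\gamma\langle Au,u-p\rangle+\gamma^2\big(\|Au-Av\|^2-\|Av\|^2\big)\le\|v-p\|^2. \qquad□$$

**Lemma 2.4** ([18]). *Suppose that $a_n\ge0$ and $a_{n+1}\le(1-\beta_n)a_n+\beta_n\delta_n+\gamma_n$, where $\beta_n\in[0,1]$, $\sum\beta_n=\infty$, $\limsup\delta_n\le0$, $\gamma_n\ge0$ and $\sum\gamma_n<\infty$. Then $a_n\to0$.*

## 3. Main results

**Theorem 3.1.** *Let $q\ge0$ and $k\ge\max\{2,q+1\}$. There are positive constants $C=C(q)$ and $c=c(q,k)$ with the following properties.*

(i) *For every finite-dimensional $H$ and $\varepsilon\in(0,1]$, a deterministic method of order $q$ finds a point of residual at most $\varepsilon$, for every $T\in\mathcal Q_k(H)$, within $C\varepsilon^{-\kappa}$ queries.*

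(ii) *For every $N\ge1$ there is a finite-dimensional $H$ such that, for every deterministic method of order $q$ on $H$, some $C^\infty$ mapping $T\in\mathcal Q_k(H)$ with a unique fixed point gives*

$$\|v_{N+1}-Tv_{N+1}\|\ge cN^{-1/\kappa}. \tag{3.1}$$

(iii) *If $q$ is even, then* (ii) *holds for randomized methods, with* (3.1) *valid with probability at least $9/10$.*

The proof is divided into lemmas. The first two construct polynomial chains, whose value cannot be small while their last coordinate is near zero.

For $q=0$, let $m\ge1$ and $K=m^2$, and use variables $v=(x,y)\in\mathbb R^{2Km}\times\mathbb R^K$. Put $u_r=\sqrt m\,x_r$ and $u_0=1$. Let $\xi_j$ be the mean of $u_r$ over

$$I_j=\{2(j-1)m+1,\dots,2(j-1)m+m\},\qquad 1\le j\le K.$$

Define $F^*$ by its components

$$F^*_{x_r}=\sqrt m\,(u_r-u_{r-1})-\frac1{\sqrt m}\sum_{j}\xi_jy_j\mathbf 1_{I_j}(r),\qquad F^*_{y_j}=y_j+\xi_j(\xi_j-1). \tag{3.2}$$

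Let $p^*$ be the point with all $u_r=1$ and $y=0$, so that $\|p^*\|^2=2K$. Put $\varphi^*(v)=u_{2Km}$.

**Lemma 3.2.** *For* (3.2), *$\langle F^*v,v-p^*\rangle\ge\frac12(1-\varphi^*(v))^2$. If $|\varphi^*(v)|\le1/2$, then $\|F^*v\|\ge1/200$.*

*Proof.* The terms $\xi_j(\xi_j-1)y_j$ cancel, so

$$\langle F^*v,v-p^*\rangle=\sum_r(u_r-u_{r-1})(u_r-1)+\sum_jy_j^2\ge\tfrac12(u_{2Km}-1)^2 .$$

Now suppose that $\|F^*v\|\le\delta=1/200$, and put $\sigma_j=u_{2jm}-1$. It suffices to show that $|\sigma_j|\le1/5$ for all $j$. We use induction, starting from $\sigma_0=0$.

Write $\xi=\xi_j$ and $z=\xi y_j$. Summing consecutive components and using the Cauchy–Schwarz inequality gives

$$\Big|u_{2(j-1)m+r}-1-\sigma_{j-1}-\frac{\min\{r,m\}}m z\Big|\le2\delta\qquad(1\le r\le2m).$$

Average over $r\le m$, and also take $r=2m$. With $\beta=(m+1)/(2m)\in[1/2,1]$, and using $|F^*_{y_j}|\le\delta$, we obtain

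$$|\xi-1-\sigma_{j-1}-\beta z|\le2\delta,\qquad|\sigma_j-\sigma_{j-1}-z|\le2\delta,\qquad|z+\xi^2(\xi-1)|\le\delta|\xi| .$$

The first and third inequalities imply

$$|\xi-1|\le\frac{|\sigma_{j-1}|+\delta(2+|\xi|)}{1+\beta\xi^2}\le\frac{1/5}{1+\beta\xi^2}+3\delta .$$

Hence $1/2\le\xi^2\le2$, and then $|\xi-1|\le4/25+3\delta$. The three inequalities together give

$$|\sigma_j|\le|\xi-1|\,|1-(1-\beta)\xi^2|+5\delta\le4/25+8\delta=1/5. \qquad□$$

For $q\ge1$, define the homogeneous mapping

$$g(a,b)=\begin{cases}(a-b)^q\,(b,-a),&q\text{ odd},\\ (a-b)^{q+1}(1,-1),&q\text{ even}.\end{cases}$$

It satisfies $\langle g(a,b),(a-1,b-1)\rangle=(a-b)^{q'}$, where $q'$ is the even member of $\{q+1,q+2\}$.

Use $K$ *cells* $(x_j,y_j)\in\mathbb R^2$ and put $x_0=1$. Set $Q_j=g_2(x_{j-1},x_j)+g_1(x_j,x_{j+1})$, omitting the last term when $j=K$. Define

$$F^*_{x_j}=Q_j-\Lambda x_j^qy_j,\qquad F^*_{y_j}=\Lambda(y_j-x_j^q+x_j^{q+1}). \tag{3.3}$$

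Let $p^*$ equal $(1,0)$ in every cell, and put $\varphi^*(v)=x_K$.

**Lemma 3.3.** *There is $\Lambda=\Lambda(q)>0$ such that* (3.3) *satisfies $\langle F^*v,v-p^*\rangle\ge(|1-\varphi^*(v)|/K)^{q'}$, and $\|F^*v\|\ge1/4$ whenever $|\varphi^*(v)|\le1/2$.*

*Proof.* The first assertion follows from

$$\langle F^*v,v-p^*\rangle=\sum_{j=1}^K(x_{j-1}-x_j)^{q'}+\Lambda\sum_{j=1}^Ky_j^2 .$$

Suppose that $\|F^*v\|<1/4$ and $|x_K|\le1/2$. Forming $F^*_{x_j}+x_j^qF^*_{y_j}$ gives

$$|\Lambda x_j^{2q}(x_j-1)+Q_j|\le\tfrac14(1+|x_j|^q). \tag{3.4}$$

Let $\beta=\max_{0\le j\le K}|x_j|$, so that $|Q_j|\le2(2\beta)^{q+1}$. If $\beta\ge2$, then (3.4) at a maximizing index yields $\Lambda\beta^{2q}\le2^{q+3}\beta^{q+1}$. This is impossible for $\Lambda>2^{q+3}$. Thus $\beta<2$.

Since $g_2(1,0)=-1$ and $g(0,0)=0$, there is $\delta=\delta(q)\in(0,1/4)$ such that $Q_j\le-3/4$ whenever $x_{j-1}$ is within $\delta$ of $1$ and all later $x$-coordinates are within $\delta$ of $0$. For $\Lambda$ large in terms of $q$, (3.4) and $\beta<2$ force every $x_j$ to lie within $\delta$ of $\{0,1\}$.

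Let $j-1$ be the last index whose coordinate is near $1$. Then $1\le j\le K$, and $\Lambda x_j^{2q}(x_j-1)+Q_j\le-3/4$. The right side of (3.4) is at most $1/2$, a contradiction. □

The next lemma hides a chain from randomized methods. It does not use the special form of (3.2) or (3.3).

Let $Z_1,\dots,Z_L$ be Euclidean spaces. Let $B_\ell$ be a polynomial self-mapping of $Z_\ell$, let $\Gamma_1$ be one of $Z_1$, and for $\ell\ge2$ let $\Gamma_\ell$ be one of $Z_{\ell-1}\oplus Z_\ell$. All have degree at most $s$.

Put $H_d=Z_1^d\oplus\dots\oplus Z_L^d$. An index $i=(i_1,\dots,i_L)\in\{1,\dots,d\}^L$ selects one copy of each $Z_\ell$. Let $F_i$ be the sum of the $B_\ell$, acting on every copy, and the $\Gamma_\ell$, acting on the selected copies. Let $\Pi_i$ be the projection onto the selected copy of $Z_L$.

**Lemma 3.4.** *Suppose that every monomial of $\Gamma_2,\dots,\Gamma_L$ has degree at least $q+1$. For every $\tau>0$ there is $d$ with the following property. For every randomized method of order $q$ on $H_d$, there are $i$ and a polynomial $P$ of degree at most $s$, with $|P-F_i|\le\tau$, such that the method run on $P$ satisfies*

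$$\|\Pi_iv_t\|\le\tau(1+\|v_t\|)\qquad(1\le t\le L)$$

*with probability at least $9/10$.*

*Proof.* Choose $i$ uniformly, take an independent standard Gaussian tensor $G$, and put

$$P=F_i+\eta d^{-1/2}G .$$

Since $\dim H_d$ is a fixed multiple of $d$, Lemma 2.2 gives $\eta>0$, independent of $d$, for which $|P-F_i|\le\tau$ with probability at least $19/20$.

Fix the seed of the method. Let $W_t=\operatorname{span}\{\hat v_1,\dots,\hat v_t\}$, let $E_t$ be the set of unit coordinate vectors of the selected copies of $Z_t,\dots,Z_L$, and set

$$\Theta_t=d\sum_{e\in E_t}\|\pi_{W_t}e\|^2 .$$

The sum of $\|\pi_{W_t}e\|^2$ over all coordinate vectors is at most $t$. Therefore

$$\mathbb E\,\Theta_t\le t\quad\text{whenever }W_t\text{ is independent of }(i_t,\dots,i_L). \tag{3.5}$$

We claim that there are constants $R_t$, independent of $d$, the method and the seed, such that

$$\Pr(\Theta_t>R_t)\le\frac t{20L}\qquad(1\le t\le L). \tag{3.6}$$

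By (3.5) we may take $R_1=20L$. Assume (3.6) for some $t<L$.

*A comparison law.* Write $F_i=F_i^0+\Delta_i$, where $\Delta_i$ collects $\Gamma_{t+1},\dots,\Gamma_L$. Represent each monomial of $\Delta_i$ by a multiple of a product of coordinate vectors, and put $h=\eta^{-1}d^{1/2}\Delta_i$. Then

$$P=F_i^0+\eta d^{-1/2}Y,\qquad Y=G+h .$$

Let $\Pr_0$ be the law under which $Y$ is instead standard Gaussian and independent of $i$. The mapping $F_i^0$ depends only on $i_1,\dots,i_t$. Hence (3.5) gives

$$\Pr\nolimits_0(\Theta_{t+1}>R)\le(t+1)/R. \tag{3.7}$$

*The visible part of $h$.* Let $\mathcal N_r$ be the space of tensors whose polynomials have zero $q$-jet at $v_1,\dots,v_r$, and let $h'=h-\pi_{\mathcal N_t}h$.

Each monomial of $\Delta_i$ has at least $q+1$ input factors $e\in E_t$. Replace $q+1$ of them by $e-\pi_{W_t}e$. The new product has $q+1$ affine factors that vanish at $v_1,\dots,v_t$, so it belongs to $\mathcal N_t$. It differs from the original product by at most $(q+1)\sqrt{\Theta_t/d}$ in norm. The number and the coefficients of the monomials do not depend on $d$. Consequently

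$$\|h'\|^2\le C_1\Theta_t, \tag{3.8}$$

where $C_1$ depends only on $\eta$, $q$ and the $\Gamma_\ell$.

*The likelihood ratio.* Let $\mathcal F_r$ be generated by $i$ and the first $r$ answers. The space $\mathcal N_r$ is $\mathcal F_{r-1}$-measurable. Given $\mathcal F_{r-1}$, the $r$th answer reveals exactly the component of $Y$ in $\mathcal N_{r-1}\ominus\mathcal N_r$. By induction, under $\Pr_0$ and given $\mathcal F_r$, the component of $Y$ orthogonal to $\mathcal N_r$ is known, and the component in $\mathcal N_r$ is standard Gaussian.

The density of $\Pr$ with respect to $\Pr_0$ is $\exp(\langle Y,h\rangle-\|h\|^2/2)$. Its conditional expectation given $\mathcal F_t$ is therefore

$$\mathcal L=\exp\big(\langle Y,h'\rangle-\|h'\|^2/2\big).$$

The same computation with $2h$ in place of $h$ shows that $\mathbb E_0[\mathcal L^2e^{-\|h'\|^2}]=1$. Both $\Theta_t$ and $\Theta_{t+1}$ are $\mathcal F_t$-measurable. By (3.7), (3.8) and the Cauchy–Schwarz inequality,

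$$\Pr(\Theta_t\le R_t,\ \Theta_{t+1}>R)\le\Big(e^{C_1R_t}\,\frac{t+1}R\Big)^{1/2}.$$

Choose $R=R_{t+1}$ so that the right side is at most $1/(20L)$. This proves (3.6).

On the event $\Theta_L\le R_L$ we have $\|\Pi_iv_t\|\le\sqrt{R_L/d}\,\|\hat v_t\|$ for all $t\le L$. Take $d\ge R_L/\tau^2$. This event and the event $|P-F_i|\le\tau$ hold together with probability at least $9/10$. Integrating over the seed and applying Fubini's theorem gives the required fixed $i$ and $P$. □

We now put the chains in a common form. Consider a polynomial $F$ of degree at most $s$, a point $p$ with $\|p\|\le1$, and a linear functional $\varphi$ with $\varphi(p)=1$. For $a,b\in(0,1]$, call $(F,p,\varphi)$ *$(a,b)$-admissible* if

- (A1) $|F|\le C_0$ and $\|\varphi\|\le1/b$;
- (A2) $\langle Fv,v-p\rangle\ge0$ for all $v$, and $\langle Fv,v-p\rangle\ge b$ when $\varphi(v)\le3/4$;
- (A3) $\|Fv\|\ge a$ when $|\varphi(v)|\le1/2$.

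Here $C_0$ is a sufficiently large constant depending only on $q$. In Lemmas 3.5 and 3.6, methods have order $q$. They are deterministic if $q$ is odd and may be randomized if $q$ is even.

**Lemma 3.5.** *There is $c_0=c_0(q)>0$ such that, for every $N\ge1$, there is $b>0$ with the following property. For every $\tau>0$ there is a finite-dimensional $H$ such that, for every method on $H$, there are a $(c_0N^{-1/\kappa},b)$-admissible triple $(F,p,\varphi)$ and a polynomial $P$ of degree at most $s$, with $|P-F|\le\tau$, on which the method satisfies*

$$|\varphi(v_t)|\le\tau(1+\|v_t\|)\qquad(1\le t\le N+1) \tag{3.9}$$

*with probability at least $9/10$.*

*Proof.* Take $m=\lceil N^{1/3}\rceil$ and $K=m^2$ if $q=0$, and $K=N+2$ otherwise. With $\rho=(2K)^{-1/2}$, rescale by

$$F(v)=\rho^sF^*(v/\rho),\qquad p=\rho p^*,\qquad\varphi(v)=\varphi^*(v/\rho). \tag{3.10}$$

This multiplies the homogeneous part of degree $j$ by $\rho^{s-j}$. On the unit ball, the parts of (3.2) of degrees $0,1,2$ are bounded by $\sqrt m$, $2m+2$ and $2$. The parts of (3.3) are bounded in terms of $q$. Thus $|F|$ is bounded in terms of $q$.

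By Lemmas 3.2 and 3.3, the triple is admissible with $a=c_0N^{-1/\kappa}\le\rho^s/200$ and some $b=b(q,N)$. It remains to hide it. The formulas below are written before rescaling, and (3.10) is then applied to them.

*Case 1: $q=0$.* Group the coordinates in their natural order. Each $\{x_r:r\in I_j\}\cup\{y_j\}$ is one group, and each remaining $x_r$ is a group by itself. There are $L=m^2(m+1)\ge N+1$ groups.

Let $B_\ell=0$, and let $\Gamma_\ell$ consist of the components of (3.2) in group $\ell$. For $\ell\ge2$ it depends only on groups $\ell-1$ and $\ell$ and has no constant term. Every $F_i$ is admissible, with $p$ and $\varphi$ carried by the selected copies. Since $\varphi$ depends only on the last group, Lemma 3.4 with tolerance $\tau b$ gives (3.9).

*Case 2: $q\ge2$ even.* The groups are the $K$ cells, and

$$B_\ell(x,y)=\Lambda\,(x^{q+1},\ y-x^q+y^{q+1}).$$

After subtracting these mappings from (3.3), we are left with $g_2(1,x_1)$ and with terms of degree $q+1$ on one cell or on two consecutive cells. So the hypothesis of Lemma 3.4 holds. Young's inequality gives

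$$|x|^q|y|\le x^{q+2}+|y|^{(q+2)/2}\le x^{q+2}+y^2+y^{q+2}.$$

Hence $\langle B_\ell z,z\rangle\ge0$, and the unselected copies preserve (A2). They preserve (A1) because they act separately and $B_\ell(0)=0$. They do not affect (A3). We conclude as in Case 1.

*Case 3: $q$ odd.* Take an integer $R\ge2$ and $d=R^{K-1}$ cells $(x_i,y_i,w_i)\in\mathbb R^3$. We shall choose

$$\{1,\dots,d\}=J_1\supset\dots\supset J_K\supset J_{K+1}=\emptyset,\qquad |J_t|=R^{K-t},\qquad i_t\in J_t\setminus J_{t+1}\quad(t\le K).$$

Let $B$ act on every cell as $\Lambda(0,y-x^q,0)$. Let $\Gamma_0$ add $g_2(1,x_{i_1})$ to the component $x_{i_1}$. For $1\le t\le K$, let $\Gamma_t$ be the sum of the following terms:

- $\Lambda(-x^qy,x^{q+1},0)$ on the cell $i_t$;
- $g(x_{i_t},x_{i_{t+1}})$ on these two coordinates, if $t<K$;
- for each *decoy* $i\in J_t\setminus(J_{t+1}\cup\{i_t\})$, the term $\Lambda w_{i_t}(x_i^q,y_i^q,0)$ on the cell $i$, and the term $-\Lambda(x_i^{q+1}+y_i^{q+1})$ in the component $w_{i_t}$.

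Thus $\Gamma_t$ is homogeneous of degree $q+1$ and depends only on the cells in $J_t$.

Put $F^*=B+\sum_{t=0}^K\Gamma_t$ and $\varphi^*=x_{i_K}$. Let $p^*$ equal $(1,0,1)$ on the cells $i_t$ and zero elsewhere, so that $\|p^*\|^2=2K$. The $x$- and $y$-components on the cells $i_t$ are exactly (3.3). Each decoy adds to $\langle F^*v,v-p^*\rangle$ the quantity

$$\Lambda(y_i^2-x_i^qy_i+x_i^{q+1}+y_i^{q+1}),$$

which is nonnegative by Young's inequality, since $q+1$ is even. On the unit ball $\sum_i(x_i^{q+1}+y_i^{q+1})\le1$, so the homogeneous parts of $F^*$, and each $\Gamma_t$, are bounded there in terms of $q$. After rescaling, the triple is admissible for every choice of $R$, $J_t$ and $i_t$.

We make these choices while the method runs. Start with $i_1=1$ and $W_0=\{0\}$. When the method chooses $v_t$, with $t<K$, put $W_t=\operatorname{span}\{v_1,\dots,v_t\}$. Give each cell the weight $\sum_e\|\pi_{W_t}e\|^2$, summed over its three coordinate vectors. The total weight is at most $t$.

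Let $J_{t+1}$ consist of the $|J_t|/R$ lightest cells of $J_t\setminus\{i_t\}$, and choose any $i_{t+1}\in J_{t+1}$. These cells have total weight at most $2K/R$. So the projection $\pi_{J_{t+1}}$ onto them satisfies

$$\|\pi_{J_{t+1}}\pi_{W_t}\|\le\sqrt{2K/R}. \tag{3.11}$$

Now $\Gamma_t$ is determined. Answer the query with the $q$-jet at $v_t$ of

$$P_t=B+\Gamma_0+\sum_{r=1}^t\Gamma_r\circ(I-\pi_{W_{r-1}}),$$

all terms being rescaled. After $K-1$ queries all choices have been made, and we put $P=P_K$.

For $r>t$ we have $v_t\in W_{r-1}$, so the $r$th summand has zero $q$-jet at $v_t$. Hence every answer is the exact answer for $P$. By (3.11) and Lemma 2.1, $|P-F|\le C(q)K\sqrt{K/R}$. Also $|\varphi(v_t)|\le\rho^{-1}\sqrt{2K/R}\,\|v_t\|$ for $t\le K-1=N+1$. A sufficiently large $R$, independent of the method, completes the proof. □

The polynomial $P$ need not satisfy (A2). We repair it in a region that the method does not visit.

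**Lemma 3.6.** *There are $M=M(q,k)$ and $c_1=c_1(q)>0$ with the following property. For every $N\ge1$ there is a finite-dimensional $H$ such that, for every method on $H$, there are a $C^\infty$ mapping $A:H\to H$ and a point $p$, $\|p\|\le1$, with*

$$Ap=0,\qquad\langle Av,v-p\rangle>0\quad(v\ne p),\qquad\|D^jA\|\le M\quad(1\le j\le k),$$

*on which the method gives $\|Av_{N+1}\|\ge c_1N^{-1/\kappa}$ with probability at least $9/10$.*

*Proof.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1/2]$ and equals $1$ on $[3/4,\infty)$. Let $\psi(v)\in[0,1]$ be a fixed smooth function of $\|v\|^2$, equal to $1$ for $\|v\|\le2$ and to $0$ for $\|v\|\ge3$.

One query of a polynomial $P$ simulates one query of $A^0=\psi P+(1-\psi)I$. Running the given method on $A^0$ therefore defines a method for $P$. Apply Lemma 3.5 to it, write $a=c_0N^{-1/\kappa}$, and set

$$\tilde Pv=(1-\chi(\varphi(v)))\,Pv+\chi(\varphi(v))\big(Fv+\tau(v-p)\big),\qquad A=\psi\tilde P+(1-\psi)I .$$

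On the ball of radius $3$ we have $\|\tilde Pv-Fv\|\le4\tau$. By Lemma 2.1, the first $k$ derivatives of $\tilde P-F$ are at most $C(q,k,b)\tau$ there. Since $b$ does not depend on $\tau$, we may choose $\tau$ so that these derivatives are at most $1$ and $\tau<\min\{a/8,b/16\}$. Then (A1) and Lemma 2.1 give the global bound $M(q,k)$.

On the same ball, $\langle\tilde Pv,v-p\rangle$ is at least $\tau\|v-p\|^2$ if $\varphi(v)\ge3/4$, and at least $b-16\tau>0$ otherwise. Also $\langle v,v-p\rangle\ge2$ when $\|v\|\ge2$. Hence $\langle Av,v-p\rangle>0$ for $v\ne p$. Letting $v$ tend to $p$ along each ray gives $Ap=0$.

Suppose that (3.9) holds. Then each $v_t$ satisfies $\|v_t\|\ge3$ or $|\varphi(v_t)|<1/2$. In both cases $A$ and $A^0$ have the same jet at $v_t$, so the two runs coincide.

Let $v=v_{N+1}$, and suppose that $\|Av\|<a/28$. Then $\|v\|<3$, and (A3) gives $\|\tilde Pv\|\ge a/2$. On the other hand,

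$$4\|Av\|\ge\langle Av,v-p\rangle\ge2(1-\psi(v)).$$

Thus $\psi(v)\ge1/2$, and

$$a/4\le\psi(v)\|\tilde Pv\|\le\|Av\|+3(1-\psi(v))\le7\|Av\|<a/4 .$$

This contradiction proves the lemma with $c_1=c_0/28$. □

**Lemma 3.7.** *Let $T\in\mathcal Q_s(H)$ and $\varepsilon\in(0,1]$. From any $x\in H$, a deterministic method of order $q$ computes a point $z=R_\varepsilon x$ with*

$$\|z-Tz\|\le\varepsilon,\qquad\|z-p\|\le\|x-p\|+\varepsilon^{1/s}\quad(p\in Fix(T)).$$

*It uses at most $C(q)(1+D^2)\varepsilon^{-\kappa}$ queries, where $D=\operatorname{dist}(x,Fix(T))$.*

*Proof.* We describe one round, for a radius $r\le\varepsilon^{1/s}$. It either returns a point of residual at most $\varepsilon$ within distance $r$ of $x$, or decreases $\|x-p\|^2$ by at least $r^2/4$ for all $p\in Fix(T)$. There are then at most $1+4D^2/r^2$ rounds, which gives the lemma.

For $q=0$, take $r=\sqrt\varepsilon$ and $m=\lceil2/r\rceil$, and compute $y_j=T^jx$ for $0\le j\le m$. If some $\|y_j-x\|>r$, replace $x$ by $(x+y_j)/2$. The parallelogram law gives the required decrease. Otherwise return $z=\frac1m\sum_{j<m}y_j$. Taylor's formula at $z$ gives

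$$\|Tz-z\|\le\frac{\|y_m-y_0\|}m+\frac1{2m}\sum_{j<m}\|y_j-z\|^2\le\frac rm+\frac{r^2}2\le\varepsilon .$$

For $q\ge1$, put $A=I-T$ and $r=(\varepsilon/4)^{1/(q+1)}$. The Taylor polynomial $\hat A$ of degree $q$ at $x$ differs from $A$ by at most $\varepsilon/4$ on the ball of radius $r$ about $x$. A variational inequality with a continuous operator on a compact convex set has a solution [6]. Let $z$ be the lexicographically least solution for $\hat A$ on this ball, so that $\langle\hat Az,x-z\rangle=r\|\hat Az\|$.

Query $Az$, and return $z$ if $\|Az\|\le\varepsilon$. Otherwise, since $\langle Az,z-p\rangle\ge0$,

$$\langle Az,x-p\rangle\ge\langle Az,x-z\rangle\ge r(\|Az\|-\varepsilon/2)\ge r\|Az\|/2 .$$

Replacing $x$ by $x-rAz/(2\|Az\|)$ gives the required decrease, with two queries. □

*Proof of Theorem 3.1.* Part (i) is Lemma 3.7 with $x=0$.

For (ii) and (iii), take $M$ from Lemma 3.6. Choose $\gamma=\gamma(q,k)\le1/(2M)$ so small that the first $k$ derivatives of $\gamma A\circ(I-\gamma A)$ are bounded by $1$ whenever those of $A$ are bounded by $M$.

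By the chain rule, two queries of $A$ simulate one query of $T=I-\gamma A\circ(I-\gamma A)$. A method making $N$ queries of $T$ thus gives a method making $2N$ queries of $A$, with the same output $v$. Apply Lemma 3.6 to the latter. By Lemma 2.3, the resulting $T$ belongs to $\mathcal Q_k(H)$, has a unique fixed point, and satisfies

$$\|v-Tv\|\ge\tfrac12\gamma c_1(2N)^{-1/\kappa}$$

with probability at least $9/10$. For a deterministic method this probability is $1$. □

*Remark 3.8.* The lower bounds pass to every infinite-dimensional Hilbert space by replacing $T$ with $T\pi_H$. This mapping is weak-to-norm continuous, so $I-T\pi_H$ is demiclosed. In particular, take (1.1) with $S_i=T$ and with contractions $f_n$ given in advance. No choice of its parameters, even an adaptive or random one, guarantees a residual $o(N^{-2/3})$ after $N$ evaluations uniformly on $\mathcal Q_k$.

*Remark 3.9.* The hard mapping depends on $N$, and its dimension is very large. Theorem 3.1 makes no claim of optimality in a fixed dimension. For odd $q$, applying (iii) with $q+1$ places the randomized exponent between $2/(q+2)$ and $2/(q+1)$. We have not determined it.

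The optimal rate is compatible with the viscosity selection of a fixed point.

**Corollary 3.10.** *Let $H$ be finite-dimensional, $T\in\mathcal Q_s(H)$, $\Omega=Fix(T)$ and $\theta\in[0,1)$. Suppose that $\|f_n(x)-f_1(p)\|\le\theta\|x-p\|$ for all $n$, $x\in H$ and $p\in\Omega$. Let $\alpha_n\in(0,1]$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. From $x_1\in H$, define*

$$z_n=R_{2^{-n}}x_n,\qquad x_{n+1}=\alpha_nf_n(z_n)+(1-\alpha_n)z_n .$$

*Then $z_n$ converges to the unique point $\omega=\pi_\Omega f_1(\omega)$, and $\|z_n-Tz_n\|=O(N_n^{-1/\kappa})$, where $N_n$ is the total number of queries used to obtain $z_n$.*

*Proof.* The set $\Omega$ is closed and convex, and $\pi_\Omega f_1$ is a contraction on it, so $\omega$ exists and is unique. Put $a_n=\|z_n-\omega\|$. Lemma 3.7 gives

$$a_{n+1}\le(1-(1-\theta)\alpha_n)a_n+\alpha_n\|f_1(\omega)-\omega\|+2^{-n/s}.$$

Hence $\{z_n\}$ and $\{x_n\}$ are bounded, and $N_n=O(2^{\kappa n})$. This proves the rate. Expanding the square gives

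$$a_{n+1}^2\le(1-2(1-\theta)\alpha_n)a_n^2+2\alpha_n\langle f_1(\omega)-\omega,z_n-\omega\rangle+O(\alpha_n^2)+O(2^{-n/s}).$$

All cluster points of $\{z_n\}$ lie in $\Omega$, so the inner product has nonpositive upper limit. Lemma 2.4, applied for large $n$, yields $a_n\to0$. □

## 4. Application to variational inequality problem

Let $X\subset H$ be compact and convex. The variational inequality for $A$ on $X$ asks for $v\in X$ with

$$\operatorname{gap}(v):=\max_{u\in X}\langle Av,v-u\rangle=0 .$$

The Minty condition requires a point $p\in X$ with $\langle Av,v-p\rangle\ge0$ for all $v\in X$.

**Theorem 4.1.** *Let $k\ge\max\{2,q+1\}$. There is $c=c(q,k)>0$ such that, for every $N\ge1$, the following holds on the ball $X$ of radius $2$ about the origin of some Euclidean space. For every deterministic method of order $q$ with output in $X$, there is a $C^\infty$ operator $A$ satisfying the Minty condition, with $\|D^jA\|\le1$ for $1\le j\le k$, such that*

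$$\operatorname{gap}(v_{N+1})\ge cN^{-1/\kappa}.$$

*For even $q$, the same holds for randomized methods with probability at least $9/10$.*

*Proof.* Use the operator of Lemma 3.6 divided by the known constant $M$. If $Av\ne0$, then $u=p-Av/\|Av\|$ belongs to $X$. Hence

$$\operatorname{gap}(v)\ge\langle Av,v-p\rangle+\|Av\|\ge\|Av\| . \qquad□$$

*Remark 4.2.* Lin and Jordan [9] reach gap $\varepsilon$ in $O(\varepsilon^{-2/(q+1)})$ iterations when $D^qA$ is Lipschitz and the Minty condition holds. For every $q\ge1$, Theorem 4.1 shows that this dimension-free exponent is optimal among deterministic methods, however many further derivatives are bounded. In this sense the superfast methods of [14] have no deterministic counterpart under the Minty condition.

## 5. Example

We illustrate two features of the construction in the case of Newton-type methods.

**Example 5.1.** Let $q=1$. The coupling in (3.3) is

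$$Q_j=-(x_{j-1}-x_j)x_{j-1}+(x_j-x_{j+1})x_{j+1}\qquad(j<K).$$

For $x_j=1-j/K$ we obtain $Q_j=-2/K^2$ when $j<K$, and $Q_K=-1/K^2$. Thus $\|Q\|\le2K^{-3/2}$ although $x_K=0$. The homogeneous coupling alone permits a slow transition from $1$ to $0$. The cell terms in (3.3) forbid this transition and keep the norm at least $1/4$ for every $K$.

Those terms contain the linear part $\Lambda(0,y-x)$, which one Jacobian reveals, so we copy it onto decoy cells. On a decoy it contributes $\Lambda(y^2-xy)$ to the Minty inequality. At $(x,y)=(2t,t)$ this equals $-\Lambda t^2$, and no term of higher degree on that cell alone can restore the sign near $t=0$. The coordinates $w_{i_t}$ in Lemma 3.5 supply the missing amount $\Lambda(x^2+y^2)$, while exposing only one layer of decoys per query.
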